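# Rounding fractional flows in $\log^{1+o(1)} m$ randomized parallel time

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional circulation on $m$ edges can be made integral by cancelling cycles. Known parallel methods take $\log^{2-o(1)} m$ time or more, even in the special case of finding a perfect matching in a regular bipartite graph. This paper gives a Las Vegas algorithm for a CRCW PRAM with polynomially many processors that rounds a circulation in
$$\log m\cdot 2^{O(\sqrt{\log\log m})}=\log^{1+o(1)}m$$
time, counting arithmetic on flow values at unit cost. Every edge receives the floor or the ceiling of its flow, and its expected flow is preserved exactly. If all non-integral values are at distance at least $1/\mathrm{poly}(m)$ from the integers, a rounding of no worse cost can be found in the same time. The bound also holds for perfect matchings in regular bipartite graphs. Both problems require $\Omega(\log m/\log\log m)$ time in this model, so the exponent of $\log m$ is optimal.

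## 1 Introduction

Continuous and algebraic flow algorithms return fractional solutions, which must then be rounded [Lee et al., 2013; Madry, 2013]. [Kang and Payor, 2015] treat this step as cycle cancelling. While some cycle consists of fractional edges, one pushes flow around it until an edge becomes integral. Using dynamic trees of restricted size, they obtain $O(m\log\frac{n^2}{m})$ sequential time on a graph with $n$ nodes and $m$ edges. We ask how much of this process has to be sequential.

The standard parallel method clears one bit at a time. The edges whose lowest bit is set form an Eulerian graph, and pushing flow around its cycles removes that bit. [Lev et al., 1981] used such Euler partitions to find matchings in regular bipartite graphs in parallel, and [Cohen, 1995] used them to round general flows with near-linear work. Choosing the directions at random preserves expectations [Doerr, 2006].

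This method has $\Theta(\log m)$ phases. Each phase must orient cycles that may be long, so the total time is $O(\log^2 m)$. Algebraic matching algorithms [Mulmuley et al., 1987; Chatterjee et al., 2026] compute determinants or ranks, for which the known bounds are also about $\log^2 m$. To our knowledge, no bound below $\log^{2-o(1)}m$ was known on a PRAM with polynomially many processors, even with randomization and even for regular bipartite graphs of arbitrary degree.

We show that $\log^{1+o(1)}m$ time suffices on a randomized CRCW PRAM with polynomially many processors (theorem 3). A reduction from parity shows that $\log^{1-o(1)}m$ time is necessary (theorem 4). The algorithm relies on concurrent writes, and its work is polynomial rather than near-linear.

There are two ingredients. The first is a way to move flow on a constant fraction of the edges in $O(\log\log m)$ time, provided the graph has bounded degree and linearly many independent cycles. It uses pairs of random walks with common endpoints and never orients a long cycle. The second is a recursion that keeps producing such graphs. Compressing all long paths before every step would cost $\Theta(\log m)$ time per step. We show that $O(h)$ rounds of compression suffice to gain $h$ bits of accuracy, and that different scales of distance from integrality can be treated simultaneously. The expensive compressions then become rare.

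Several tools come from earlier work. We use the rake and compress operations of [Miller and Reif, 1985], and the second-moment analysis of a random walk in a box from [Lovett and Meka, 2015]. Counting walks to obtain short cycles is the idea behind the Moore bound [Alon et al., 2002]. Short cycles have been used to modify graphs without changing degrees [Chu et al., 2018] and in distributed flow rounding [Haeupler et al., 2023]. Like [Kang and Payor, 2015] we restrict the sizes of trees, although here the purpose is to limit the flow that crosses them.

It is enough to treat circulations, since an edge from the sink to the source closes any flow into one. Section 2 gives the background. Section 3 rounds to constant accuracy, and section 4 amplifies the accuracy. Section 5 obtains exact rounding, its consequences, and the lower bound. We have not optimized constants.

## 2 Background

### 2.1 Fractional and integral circulations

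Graphs may have loops and parallel edges, and isolated nodes are ignored. Each edge has a fixed orientation, but paths and cycles may traverse it in either direction. A *circulation* assigns a real number to each edge so that the net flow into every node is zero. We identify a path or cycle with its signed incidence vector. A *rounding* of a circulation $f$ is a circulation $g$ with $g(e)\in\{\lfloor f(e)\rfloor,\lceil f(e)\rceil\}$ for all $e$. It obeys all integral capacities that $f$ obeys.

Our machine is an arbitrary-write CRCW PRAM with $m^{O(1)}$ processors, each able to draw uniform integers from a polynomial range. Graphs are given as edge lists. Adding, subtracting and comparing flow values or costs, taking floors, and scaling by powers of two take unit time. If the input consists of $O(\log m)$-bit integers over a common $O(\log m)$-bit denominator, then all numbers we use fit in $O(1)$ ordinary words. Logarithms are to base two.

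We may assume that the graph is *subcubic*, meaning that all degrees are at most 3. To arrange this, replace a node of degree $d$ by a path of $d$ nodes, each receiving one edge end. The flow on the path is given by prefix sums. This takes $O(\log m)$ time, and a rounding of the new circulation restricts to a rounding of the old one.

From now on every graph has at most $3m$ edges and $2m$ nodes. The letter $m$ always refers to the original input.

### 2.2 Slack and fractional cycles

For an edge set $S$, let $\nu(S)$ be its *cycle rank*, the dimension of the space of circulations supported on $S$. This is the number of edges of $S$ outside a spanning forest of $S$. Adding an edge increases it by zero or one.

A *box* assigns a closed interval $I_e$ to each edge. For a circulation $x$ in the box, we use the following notation:

- The *slack* $s_x(e)$ is the distance from $x(e)$ to the nearer end of $I_e$.
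- $\nu_x(\sigma)$ is the cycle rank of $\{e:s_x(e)>\sigma\}$.
- A *move* from $x$ is a random circulation $z$ such that $\mathbb E z=0$ and $x+z$ always lies in the box.

The sum of consecutive moves is a move, even when they are chosen adaptively. The first lemma limits how much earlier progress a move can undo.

**Lemma 1.** *For every move $z$ from $x$ and every $\sigma>0$,*
$$\mathbb E\,\nu_{x+z}(\sigma)\le\frac1\sigma\int_0^\sigma\nu_x(u)\,du .$$

*Proof.* Let $F$ be a maximum spanning forest for the weights $s_x$. For every $u$, exactly $\nu_x(u)$ edges outside $F$ have $s_x(e)>u$. So the integral equals $\sum_{e\notin F}\min(s_x(e),\sigma)$. Since $F$ is a forest,
$$\sigma\,\nu_{x+z}(\sigma)\le\sum_{e\notin F}\min(s_{x+z}(e),\sigma).$$
Each term is concave in $z(e)$, and Jensen's inequality gives the claim. $\square$

An *$h$-rounder* takes a subcubic graph with $N$ edges, a box whose intervals have length at most 1, and a circulation $x$ in the box. It returns a move $z$ with
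$$\mathbb E\,\nu_{x+z}(2^{-h})\le 2^{-h}N .$$
The number $N$ appears only in the analysis. Our rounders never count edges or compute cycle ranks.

### 2.3 Rake and compress

$Contract(H,r)$ applies $r$ rounds of the following operations to a subcubic graph $H$.

1. Contract every edge that has an end of degree 1.
2. Every node of degree 2 without a loop flips a coin. It is *selected* if it gets heads and none of its neighbors does. At each selected node, contract one of the two edges.

The graph stays subcubic and its cycle rank does not change.

Each surviving edge has a *chain* of signed original edges, initially just itself. In step 1 we discard the chain of a contracted edge, since every circulation vanishes on it. In step 2 we merge that chain into the chain of the other edge at the selected node.

Copying values along chains is a bijection from the circulations of the contracted graph to those of $H$. In particular, for an edge set $S$ of $H$, the rank $\nu(S)$ equals the cycle rank of the surviving edges whose chains lie in $S$.

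Each original edge stores its sign and its current representative. Selected nodes are not adjacent, so a round takes $O(1)$ time.

**Lemma 2.** *Suppose $H$ has $N$ edges. The edges contracted by $Contract(H,r)$ form a forest whose trees have at most $16^r$ nodes. The expected number of surviving edges is at most $4\nu(H)+(7/8)^rN$.*

*Proof.* Each step contracts disjoint stars with at most four nodes. This proves the first statement.

Write $\nu=\nu(H)$. Suppose a round starts with $M$ edges and $n_i$ nodes of degree $i$. From $2M=n_1+2n_2+3n_3$ and $M-n_1-n_2-n_3\le\nu$ we get $M\le3\nu+2n_1+n_2$. At most $\nu$ nodes carry loops. So if $n_2'$ nodes of degree 2 have no loop, then $M-4\nu\le2n_1+n_2'$.

Step 1 removes at least $n_1/2$ edges. At least $n_2'-n_1$ nodes then flip a coin, and each is selected with probability at least $1/8$. The expected number of edges removed is at least
$$n_1/2+(n_2'-n_1)/8\ge(M-4\nu)/8 .$$
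Thus the new number of edges $M'$ satisfies $\mathbb E M'-4\nu\le\frac78(M-4\nu)$, and the second statement follows by induction. $\square$

We will use the bound $(7/8)^{11}<1/4$.

## 3 Rounding to constant accuracy in $O((\log\log m)^3)$

### 3.1 Preliminaries

The *loop erasure* $LE(W)$ of a walk $W$ is obtained by following $W$ while maintaining a simple path. Each step does one of three things:

- It extends the path.
- It *retracts* the last edge of the path by traversing it backwards.
- It *closes* a cycle, which is erased from the path.

Let $cyc(W)$ be the total length of the cycles closed, and let $ret(W)$ be the number of retractions. If $W$ has $t$ steps, then
$$t=|LE(W)|+2\,ret(W)+cyc(W).\tag{1}$$

Let $\Gamma$ be a graph without loops that has $\mu$ edges and $q\le2m$ nodes. Put $t=\lceil\log 2m\rceil+5$. A *stationary walk* is a simple random walk of $t$ steps whose first step is uniform among the $2\mu$ directed edges.

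Let $W$ be a stationary walk, say from $u$ to $v$. Run $16m$ independent $t$-step walks from $u$, and let $W'$ be the first that ends at $v$. Define the circulation
$$D=LE(W')-LE(W),$$
and set $D=0$ if no trial ends at $v$.

**Lemma 3.** *If $2\mu\ge4096q$, then $\mathbb E\,cyc(W)+\mathbb E|\mathrm{supp}\,D|\ge t/2$.*

*Proof.* For the analysis, when all trials fail, draw $W'$ from the walks from $u$ conditioned to end at $v$. Then $W$ and $W'$ are independent and identically distributed given $(u,v)$, so $W'$ is also stationary.

Let $p(u,v)$ be the $t$-step transition probability. Summing over the possible ends of $W$ gives $\mathbb E[1/p(u,v)]\le q$. Since $(1-p)^k\le1/(kp)$, all trials fail with probability at most $q/(16m)\le1/8$.

Say that a step *follows* $W$ if it traverses an edge of $LE(W)$ in the direction of that path. At each node, at most one choice of step follows $W$. Call a walk *bad* if at least $t/4$ of its steps follow $W$ from nodes of degree at least 256.

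For fixed $W$, an unconditioned walk from $u$ is bad with probability at most $2^t\,256^{-t/4}=2^{-t}$. Hence
$$\Pr[W'\text{ is bad}]\le2^{-t}\,\mathbb E[1/p(u,v)]\le1/32 .$$
By stationarity, $W'$ takes at most $256qt/(2\mu)\le t/16$ steps in expectation from nodes of degree below 256. So the expected number of steps of $W'$ that follow $W$ is at most $t(\frac14+\frac1{32}+\frac1{16})$.

A step from a node of degree $d$ is a retraction with probability at most $1/d$, given the earlier steps. Therefore $\mathbb E\,ret(W')\le tq/(2\mu)\le t/4096$.

Every step of $LE(W')$ that does not follow $W$ contributes an edge to the support of $LE(W')-LE(W)$. There are at most $t$ such steps, and we lose them only if all trials fail. Applying (1) to $W'$ gives
$$\mathbb E\,cyc(W')+\mathbb E|\mathrm{supp}\,D|\ge t\left(1-\tfrac14-\tfrac1{32}-\tfrac1{16}-\tfrac2{4096}-\tfrac18\right)>t/2 .$$
Finally, $cyc(W')$ and $cyc(W)$ have the same distribution. $\square$

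### 3.2 A random circulation

**Lemma 4.** *For every constant $\varepsilon>0$ there is an $O(\log\log m)$-time algorithm that, given a subcubic graph $H$, returns a random integral circulation $w$ with $\mathbb Ew=0$ and $\|w\|_\infty\le B=O(\log\log m)$. If $H$ has at most $N$ edges and $\nu(H)\ge\varepsilon N$, then $\mathbb E\|w\|_2^2\ge\varepsilon N/8$.*

*Proof.* The algorithm has three steps.

**Step 1.** *Form clusters.* Start with single nodes and repeat the following $R$ times. Each cluster flips a coin and picks an edge to another cluster, if there is one. A cluster with tails merges along its edge if the cluster at the other end has heads.

The merging edges give each cluster a spanning tree. For constant $R$, cluster sizes are bounded by a constant and the step takes constant time. The expected number of clusters with an outgoing edge is at most $(3/4)^R\,2N$. Choose $R=R(\varepsilon)$ so that this number is at most $\varepsilon N/4096$ with probability at least $1/2$. Call that event *good*.

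Contract the trees. At least $\nu(H)$ edges remain. Some are loops, and the other $\mu$ form a graph $\Gamma$ of bounded degree.

**Step 2.** *Sample candidates.* Create the following candidate circulations in the contracted graph, all independently.

- Every loop is a candidate.
- For each directed edge of $\Gamma$ and each $i\le t$, with probability $1/t$ run a fresh walk that starts with this edge. If its $i$-th step closes a cycle, that cycle is a candidate.
- For each directed edge of $\Gamma$, with probability $1/t$ run a fresh walk $W$ that starts with this edge. The circulation $D$ of section 3.1 is a candidate.

Each candidate has support of size at most $2t$. The candidates in $\Gamma$ have expected total support size
$$\frac{2\mu}{t}\left(\mathbb E\,cyc(W)+\mathbb E|\mathrm{supp}\,D|\right).\tag{2}$$
A stationary walk traverses a given edge $t/\mu$ times in expectation. So in expectation, an edge of $\Gamma$ lies in at most 2 candidates of the second kind and 4 of the third.

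**Step 3.** *Limit overlaps and choose signs.* Choose an integer $\lambda=O(\log t)$ with $2t\cdot6^\lambda/\lambda!\le1/2$. Discard every candidate containing an edge that lies in more than $\lambda$ candidates. Add the remaining candidates with independent uniform signs.

Extend the sum through the cluster trees to a circulation $w$ on $H$. It is integral, has mean zero, and has entries of size $O(\lambda)$.

By independence, given any one candidate, a fixed edge lies in at least $\lambda$ others with probability at most $6^\lambda/\lambda!$. Each candidate therefore survives with probability at least $1/2$. The random signs cancel cross terms, so given the clusters, $\mathbb E\|w\|_2^2$ is at least half the expected total support size of the candidates.

Suppose that $\nu(H)\ge\varepsilon N$ and the good event holds. Either there are at least $\varepsilon N/2$ loops, or $\mu\ge\varepsilon N/2$. In the second case lemma 3 applies, and (2) is at least $\mu$. In both cases the conditional expectation of $\|w\|_2^2$ is at least $\varepsilon N/4$. This gives the stated bound.

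It remains to check the time. To generate a walk, choose a random incident edge for every pair of a node and a time, and apply pointer doubling. The loop erasure of a walk is obtained by repeatedly jumping to the last visit of the current node and taking the next step. It too is found by pointer doubling, for all prefixes at once. These operations take $O(\log t)$ time.

The first successful trial is found in constant time with concurrent writes. In step 3, each edge holds $\lambda+1$ successive elections among the candidates that contain it and have not yet been elected. This either detects an overload or lists all the terms to be added. The total time is $O(\log t+\lambda)=O(\log\log m)$. $\square$

### 3.3 Algorithm

**Theorem 1.** *For every constant $h$ there is an $h$-rounder that runs in $O((\log\log m)^3)$ time.*

*Proof.* Put $\delta=2^{-h}$. Use lemma 4 with $\varepsilon=\delta/2$, taking $B$ to be a power of two. Repeat the following $k=32B^2/\delta^4$ times: sample $w$ on the edges whose current slack exceeds $\delta$, and add $(\delta/B)w$ to the circulation.

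Each step is a move. An edge whose slack is at most $\delta$ never changes again, so the cycle rank of the edges in use never increases.

Let $p$ be the probability that this rank is at least $\delta N/2$ at the end. Then every step has expected squared norm at least $p(\delta/B)^2\delta N/16$. The steps are martingale differences, and their sum has entries in $[-1,1]$. Hence
$$k\,p\,\frac{\delta^3N}{16B^2}\le N,$$
so $p\le\delta/2$. The expected final rank is at most $\delta N/2+pN\le\delta N$. There are $O((\log\log m)^2)$ steps, each taking $O(\log\log m)$ time. $\square$

## 4 Rounding to accuracy $2^{-h}$ in $h\cdot2^{O(\sqrt{\log\log m})}$

Fix integers $h\ge a\ge16$, and write
$$A=2^a,\qquad\eta=4^{-h}.$$
We assume a $50a$-rounder with running time $T(50a)$ and build an $h$-rounder from it. The input graph has $N$ edges.

### 4.1 Clearing one scale

For a power of two $\theta$, the procedure $Clear(x,\theta)$ brings the cycle rank at slack $\theta$ down to roughly the cycle rank at slack $\theta A^3$. Translate the box so that $x=0$, and put $L=\theta A^{49}$.

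1. Apply $Contract$ for $11h$ rounds to the edges of slack greater than $\theta$. Call the result $H'$. Give each edge of $H'$ the intersection of the signed intervals on its chain, maintaining these intersections during the rounds. Its slack is then the least slack on its chain.
2. Let $J$ be the set of edges of $H'$ with slack greater than $\theta A^3$. Run $Contract(J,11a)$ on a separate copy, and let $F\subseteq J$ be the forest of contracted edges. Delete $J\setminus F$ from $H'$ to obtain $H''$. The edges of $F$ remain in $H''$, uncontracted.
3. Shorten every interval of $H''$ by $\theta/2$ at each end, and intersect it with $[-L,L]$. This *inner box* contains 0.
4. Run the $50a$-rounder on $H''$ from 0, with the inner box scaled by $1/(2L)$. Scale its answer back and copy it along the chains. Return the resulting circulation $z$, which is zero on all other edges.

The bounds $\pm L$ will let us work on many scales at once. However, an edge that stops at one of them need not be near an end of its true interval. Step 2 ensures that this is rare.

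**Lemma 5.** *$Clear(x,\theta)$ takes $T(50a)+O(h)$ time and returns a move $z$ with the following properties.*

1. *$\|z\|_\infty\le\theta A^{49}$.*
2. *If $s_x(e)\le\theta$ then $z(e)=0$. Otherwise $s_{x+z}(e)\ge\theta/2$.*
3. *$\mathbb E\,\nu_{x+z}(\theta)\le4\nu_x(\theta A^3)+56A^{-2}\nu_x(\theta)+\eta N$.*

*Proof.* The running time, the zero mean and the first two properties follow from the construction.

For the third, condition on step 1 and let $N'$ be the number of edges of $H'$. The correspondence of section 2.3 gives $\nu(J)=\nu_x(\theta A^3)$. By lemma 2,
$$\mathbb E|J\setminus F|\le4\nu_x(\theta A^3)+A^{-2}N',\tag{3}$$
and every tree of $F$ has at most $16^{11a}=A^{44}$ nodes.

Now condition on step 2 as well. If an edge $e$ of $H''$ is not in $F$, then $z(e)$ has mean zero and is bounded on one side by $\theta A^3$ in absolute value. Therefore $\mathbb E|z(e)|\le2\theta A^3$.

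If $e\in F$, remove it from its tree and consider one of the two parts. At most $3A^{44}$ other edges of $H''$ leave this part, and none is in $F$. Conservation gives $\mathbb E|z(e)|\le6\theta A^{47}$. By Markov's inequality, every edge of $H''$ satisfies
$$\Pr\left[|z(e)|\ge L/2\right]\le12A^{-2}.\tag{4}$$

Call an edge of $H''$ *loose* if its final slack in the inner box exceeds $2L\cdot A^{-50}=2\theta/A$. The rounder guarantees that the loose edges have expected cycle rank at most $A^{-50}N'$.

An edge that is not loose finishes within $\theta/2$ of an end of its inner interval. If that end is $\pm L$, then $|z(e)|\ge L/2$. Otherwise its slack in the true interval is at most $\theta$.

So each edge of $H'$ with final slack greater than $\theta$ is loose, has $|z(e)|\ge L/2$, or lies in $J\setminus F$. Combining this with (3) and (4),
$$\mathbb E\,\nu_{x+z}(\theta)\le4\nu_x(\theta A^3)+14A^{-2}\,\mathbb EN' .$$
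Lemma 2 gives $\mathbb EN'\le4\nu_x(\theta)+\eta N$, which proves property 3. $\square$

### 4.2 Algorithm

Let $\theta_i=A^{-i}$ for $2\le i\le\ell$, where $\ell=1+\lceil4h/a\rceil$. The $h$-rounder performs $\lceil8h/a\rceil$ *passes*. Each pass has 50 *stages*, numbered $j=0,\dots,49$. Stage $j$ starts from the current circulation $x$ and does the following.

1. In parallel for all $i\equiv j\pmod{50}$, compute $z_i=Clear(x,\theta_i)$.
2. Replace $x$ by $y=x+\sum_i z_i$.

We first show that the calls in a stage do not interfere.

**Lemma 6.** *The sum $\sum_i z_i$ is a move from $x$, and $\nu_y(2\theta_i)\le\nu_{x+z_i}(\theta_i)$ for every index $i$ of the stage.*

*Proof.* By property 1, the calls with index greater than $i$ together change any edge by at most
$$\theta_i\left(A^{-1}+A^{-51}+\cdots\right)\le\theta_i/2 .$$
For an edge $e$ that some call changes, take the least $i$ with $z_i(e)\ne0$. Property 2 gives $s_{x+z_i}(e)\ge\theta_i/2$, so $y(e)$ lies in its interval. Each $z_i$ has mean zero, so the sum is a move.

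Now let $i$ be any index of the stage, and suppose $s_{x+z_i}(e)\le\theta_i$. Then $s_x(e)\le\theta_i+\theta_iA^{49}\le\theta_iA^{50}$, so no call with a smaller index changes $e$. Thus $s_y(e)\le\frac32\theta_i$, which proves the inequality. $\square$

**Theorem 2.** *This algorithm is an $h$-rounder. For an absolute constant $C\ge1$, its running time satisfies*
$$T(h)\le C\,\frac ha\,\bigl(T(50a)+h\bigr).$$

*Proof.* There are $O(h/a)$ stages, each taking $T(50a)+O(h)$ time. By lemma 6, their combined effect is a move.

For the random circulation $x$ at the start of a pass, define
$$P=\sup_{\sigma>0}\sqrt\sigma\;\mathbb E\,\nu_x(\sigma).$$
All expectations in this proof are over the entire run. Slacks are at most $1/2$, so initially $P\le N$. Let $x'$ be the circulation at the end of the pass, and let $P'$ be the corresponding quantity. We claim that
$$P'\le A^{-1/4}P+\eta N.\tag{5}$$

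By lemma 1, every circulation $v$ that occurs between stages of this pass satisfies
$$\mathbb E\,\nu_v(\sigma)\le\frac1\sigma\int_0^\sigma\frac P{\sqrt u}\,du=\frac{2P}{\sqrt\sigma}\qquad\text{for all }\sigma>0.\tag{6}$$
Fix $i$, and let $y$ be the circulation just after the stage that contains $i$. Lemma 6, property 3 and (6) give
$$\mathbb E\,\nu_y(2\theta_i)\le\frac P{\sqrt{\theta_i}}\left(8A^{-3/2}+112A^{-2}\right)+\eta N.\tag{7}$$

Let $A\theta_i<\sigma\le A^2\theta_i$. The rest of the pass is a move from $y$, so lemma 1 applies again. Split the integral at $2\theta_i$. Using (6) below that point and monotonicity above it, we get
$$\mathbb E\,\nu_{x'}(\sigma)\le\frac{4P\sqrt{2\theta_i}}\sigma+\mathbb E\,\nu_y(2\theta_i).$$
Multiply by $\sqrt\sigma$ and substitute (7). Since $\sigma\le1$ and $A\ge2^{16}$,
$$\sqrt\sigma\;\mathbb E\,\nu_{x'}(\sigma)\le\left(\frac{4\sqrt2+8}{\sqrt A}+\frac{112}A\right)P+\eta N\le A^{-1/4}P+\eta N .$$

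As $i$ varies, this covers all $\sigma\in(A\theta_\ell,1]$. For $\sigma\le A\theta_\ell\le\eta^2$ we have $\sqrt\sigma\,\nu_{x'}(\sigma)\le\eta N$. For $\sigma>1$ the rank is zero. This proves (5).

After $\lceil8h/a\rceil$ passes, (5) gives $P\le\eta N+2\eta N$. The final expected cycle rank at slack $2^{-h}$ is therefore at most $3\cdot4^{-h}\,2^{h/2}N\le2^{-h}N$. $\square$

### 4.3 Running time

**Corollary 1.** *For every positive integer $h=O(\log m)$ there is an $h$-rounder that runs in $h\cdot2^{O(\sqrt{\log\log m})}$ time with polynomially many processors.*

*Proof.* Let $b=2^{\lceil\sqrt{\log\log m}\rceil}$ and $h_k=800b^k$. For $h\le h_0$, use theorem 1. For $h_k<h\le h_{k+1}$, use theorem 2 with $a=h_k/50$. This gives
$$\frac{T(h)}h\le50C\left(\frac{T(h_k)}{h_k}+b\right).$$
The recursion has $d=O(\sqrt{\log\log m})$ levels. Hence
$$T(h)/h\le(100C)^d\,\bigl(T(h_0)+b\bigr)=2^{O(\sqrt{\log\log m})}.$$

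Each call runs $O(b)$ subcalls at a time, so only polylogarithmically many are active at once. The call tree does not depend on the input. Every call names its nodes and edges by those of the original subcubic graph. We can therefore allocate polynomially many processors to each call in advance, and no arrays need to be compacted. $\square$

All flow changes are integers multiplied by powers of two. The exponents accumulated along a branch of the recursion total $O(h+\log\log m)$. Thus the moves have $O(\log m)$ bits, as claimed in section 2.1.

## 5 Exact rounding in $\log^{1+o(1)}m$

### 5.1 Algorithm

**Theorem 3.** *There is a Las Vegas algorithm, for the CRCW PRAM of section 2.1, that takes a circulation $f$ on $m$ edges and returns a rounding $g$ with $\mathbb Eg=f$. It uses polynomially many processors. For any constant $c$, it takes $\log m\cdot2^{O(\sqrt{\log\log m})}$ time in expectation and with probability at least $1-m^{-c}$.*

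*Proof.* Make the graph subcubic, and use the box $I_e=[\lfloor f(e)\rfloor,\lceil f(e)\rceil]$. Slack is now distance to the nearest integer. Let $p$ be the largest power of two that is at most $\min(\frac18,\frac12m^{-c})$. Choose $h=O(\log m)$ with $3m\cdot2^{-h}\le p$. Starting from $x=f$, repeat the following.

1. Apply the $h$-rounder of corollary 1 to $x$, obtaining $y=x+z$.
2. If some edge has $s_y(e)>p$, set $x=y$ and return to step 1.
3. Obtain $g$ by rounding each $y(e)$ to the nearest integer. With probability $1-p$, output $g$. Otherwise set $x=g+(y-g)/p$ and return to step 1.

By Markov's inequality, $\nu_y(2^{-h})=0$ with probability at least $1-p$. In that case the edges of slack greater than $2^{-h}$ form a forest. Remove an edge $e$ from this forest and consider the cut around one of the two resulting trees. The net flow across the cut is zero, and every edge in it other than $e$ is within $2^{-h}$ of an integer. So $s_y(e)\le3m\cdot2^{-h}\le p$, and the algorithm reaches step 3.

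Whenever step 3 is reached, the net flow of $g$ into a node is an integer of absolute value at most $3p<1$. Thus $g$ is a rounding of $f$.

The circulation $g+(y-g)/p$ lies in the box, because on each edge it differs from $g$ by at most 1, in the direction of $y$. Also
$$(1-p)\,g+p\left(g+\frac{y-g}p\right)=y .$$
The successive circulations therefore form a bounded martingale. Each iteration stops with probability at least $1-2p$. This gives both $\mathbb Eg=f$ and the time bounds. $\square$

### 5.2 Costs and matchings

**Corollary 2.** *Suppose every non-integral value of $f$ is at distance at least $m^{-O(1)}$ from the integers, as holds when denominators are polynomially bounded. Then for arbitrary edge costs, a rounding of cost at most that of $f$ can be found within the bounds of theorem 3.*

*Proof.* Assume $f$ is not integral, and let $\alpha$ be the least slack of a fractional edge. Compute a spanning forest of the fractional edges [Shiloach and Vishkin, 1982] and the costs of its fundamental cycles, in $O(\log m)$ time. Let $\gamma$ be the largest absolute cost of such a cycle. If $\gamma=0$, every rounding has the same cost as $f$.

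Otherwise push $\alpha$ units around that cycle in its cheaper direction. This gives a circulation $f'$ in the box of $f$ with $cost(f')=cost(f)-\alpha\gamma$. Apply theorem 3 to $f'$, and put $X=cost(g)-cost(f')$.

We have $\mathbb EX=0$. Expanding $g-f'$ in fundamental cycles shows that $X\ge-m\gamma$. Markov's inequality for $X+m\gamma$ gives
$$\Pr[cost(g)\le cost(f)]=\Pr[X\le\alpha\gamma]\ge\frac\alpha{m+\alpha}.$$
Run $O((m/\alpha)\log m)$ copies in parallel, with a large enough constant $c$ in theorem 3, and take the cheapest result. Repeat in the unlikely event that it costs more than $f$. $\square$

**Corollary 3.** *Given the $m$ nonzero entries of a doubly stochastic matrix $M$, one can sample a permutation matrix with expectation exactly $M$ within the bounds of theorem 3. The same bounds hold for finding a perfect matching in a regular bipartite multigraph with $m$ edges.*

*Proof.* Direct an edge with flow $M_{ij}$ from row $i$ to column $j$. Add a node that sends one unit to each row and receives one unit from each column. Any rounding of this circulation is a perfect matching in the support of $M$. For a $d$-regular multigraph, put flow $1/d$ on every edge. $\square$

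### 5.3 Lower bound

[Beame and Håstad, 1989] proved that a deterministic CRCW PRAM with polynomially many processors, even a nonuniform one, needs $\Omega(\log k/\log\log k)$ time to compute the parity of $k$ bits.

**Theorem 4.** *A randomized CRCW PRAM with polynomially many processors needs $\Omega(\log m/\log\log m)$ time to round a half-integral circulation with success probability $2/3$. The same holds for finding a perfect matching in a 2-regular bipartite graph.*

*Proof.* Given bits $b_1,\dots,b_k$, create nodes $s$, $s'$ and $(i,j)$ for $0\le i\le k$ and $j\in\{0,1\}$. Put flow $1/2$ on all edges
$$s\to(0,j),\qquad(i-1,j)\to(i,j\oplus b_i),\qquad(k,j)\to s',$$
and flow 1 on $s'\to s$. This construction takes constant time.

A rounding sends one unit along one of the two paths from $s$ to $s'$. If it uses $s\to(0,j)$ and $(k,j')\to s'$, then $j\oplus j'$ is the parity of the bits.

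Without the edge $s'\to s$, the graph is an even cycle. We may assume that $k$ is even. Then a perfect matching matches $s$ into one of the two paths and $s'$ into the other, which again reveals the parity.

In both problems an answer can be checked in constant time. Run $O(k)$ copies of the algorithm, so that the probability that all fail is below $2^{-k}$. Some fixed outcome of the random choices then succeeds on all $2^k$ inputs. This gives a nonuniform deterministic machine for parity with the same asymptotic running time. $\square$
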